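# HOW MUCH ONE-BIT NOISE CAN NSGA-II TOLERATE? A WORST-CASE THEORY OF REEVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under noise, a multi-objective evolutionary algorithm (MOEA) can keep the first value it observes for a solution, or observe a new one in every generation. Runtime analyses have compared these strategies on individual benchmarks, with outcomes in both directions. We compare them, under one-bit prior noise of level $p$, on all *easy* problems: those whose sets of incomparable values have polynomial size and which have a polynomial fitness-level bound. The following statements hold with high probability.

Without reevaluation, NSGA-II with balanced tie-breaking and a large enough polynomial population covers the Pareto front of every easy problem in polynomial time, whenever $1-p$ is at least inverse polynomial. With reevaluation, no inverse-polynomial noise level is safe: for each constant $a$, one easy bi-objective problem requires $\exp(n^{1/6})$ evaluations for all $p\ge n^{-a}$. This holds for every population size and every tie-breaking rule, given standard parent selection and variation and a survival rule that favours the first non-dominated layer. These results determine the worst-case noise tolerance of the balanced NSGA-II exactly, for both strategies. We also show that the classic NSGA-II, with equal values in random order, tolerates no inverse-polynomial noise under either strategy. Finally, moving duplicates to later layers, together with uniform parent selection, lets reevaluation tolerate a constant noise level on every easy problem.

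## 1 INTRODUCTION

MOEAs maintain a population of trade-offs between conflicting objectives, and NSGA-II (Deb et al., 2002) is the best known of them. Its theory now includes guarantees on standard benchmarks (Zheng & Doerr, 2023), lower bounds from population dynamics (Doerr & Qu, 2023), and speed-ups from spreading ties evenly over objective vectors (Doerr et al., 2025).

When evaluations are noisy, the user must decide whether surviving solutions are evaluated again. A retained value can stay wrong for a long time. A fresh value can make a good solution look bad at any moment.

Few runtime analyses address noisy MOEAs. Dinot et al. (2023) showed that SEMO tolerates more one-bit noise on OneMinMax when it does not reevaluate. Dang et al. (2023) showed, for additive Bernoulli noise, that a lucky evaluation can remove much of the population of GSEMO, while NSGA-II is protected by the dominated solutions it keeps. Our starting point is the comparison of the two strategies for NSGA-II by Anonymous (2026). On LOTZ with population size $2n+2$, it proves a polynomial runtime without reevaluation for $p\le\delta/\log n$, with a small constant $\delta$. With reevaluation, it proves a superpolynomial runtime for $p=\omega(\sqrt{\log n/n})$ below a small constant. On the benchmark PairedCOCZ with $p\ge1-2^{-2n}$, the outcome is reversed. That work concludes that neither strategy always wins, and it leaves larger populations and other tie-breaking rules open.

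Single-objective theory offers two different recommendations. One is to ignore the noise: the (1+1) EA then optimizes LeadingOnes at constant noise levels (Antipov & Doerr, 2025). The other is to reevaluate and use a population, which gives strong robustness on benchmarks at moderate population sizes (Dang & Lehre, 2015; Gießen & Kötzing, 2016; Antipov et al., 2024). It is not evident that either transfers to an algorithm that must hold many optima at once.

Users seldom know which benchmark resembles their problem. We therefore ask which noise levels are tolerated on *every* problem that a fitness-level argument shows to be easy without noise. We obtain the following answers.

- **The first recommendation transfers if ties are balanced.** Without reevaluation, the balanced NSGA-II solves every easy problem, with any number of objectives, whenever $1-p\ge n^{-O(1)}$ (Theorem 1). The population must exceed the largest number of incomparable values by a factor of order $\log^2 n/(1-p)$. To our knowledge, this is the first guarantee for an MOEA under prior noise that is not tied to a benchmark.
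- **The second recommendation does not transfer.** With reevaluation, a single easy problem defeats every standard generational algorithm that favours the first non-dominated layer, at any noise level $p\ge n^{-a}$ (Theorem 2). No population size helps. Neither does a tie-breaking rule that knows the true objective function.
- **Both effects depend on how duplicates are treated.** With classic tie-breaking and random order, not reevaluating also fails for every population size on some easy problem (Theorem 3). If duplicates move to later layers and parents are uniform, reevaluation succeeds on all easy problems up to a constant noise level (Theorem 4).

**Table 1:** Noise levels tolerated on all easy bi-objective problems (Corollary 1 and Theorem 4). The variants are defined in Section 2.3, and $p_c<1$ is the constant crossover probability.

| Variant | No reevaluation | Reevaluation |
|---|---|---|
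| Classic | exactly $p=n^{-\omega(1)}$ | exactly $p=n^{-\omega(1)}$ |
| Balanced | exactly $1-p\ge n^{-O(1)}$ | exactly $p=n^{-\omega(1)}$ |
| Demoting | exactly $1-p\ge n^{-O(1)}$ | at least every constant $p<\frac{1-p_c}{e+1-p_c}$ |

Table 1 collects the results. They are worst-case and asymptotic, and the lower bounds use constructed functions. They do not concern algorithms that rank solutions by aggregating several samples (Doerr & Sutton, 2019).

## 2 PRELIMINARIES

### 2.1 EASY PROBLEMS AND PARETO DOMINANCE

We maximize a vector-valued function $f$ on $\{0,1\}^n$. A *value* is a vector $f(x)$. It *dominates* a different value if it is at least as large in every coordinate. The *Pareto front* consists of the undominated values. The *width* is the largest number of pairwise incomparable values. *Mutation* flips each bit independently with probability $1/n$.

The next definition is the fitness-level method (Wegener, 2002), applied to one Pareto value at a time.

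**Definition 1.** A *ladder* of length $L\ge1$ to a Pareto value $v$ is a sequence of disjoint sets of values $A_0,\dots,A_L=\{v\}$ with the following properties, where $U_i=A_i\cup\dots\cup A_L$.

- (L1) Every value that dominates a member of $U_i$ belongs to $U_i$.
- (L2) If $f(x)\in A_i$ and $i<L$, then mutating $x$ gives a value in $U_{i+1}$ with probability at least $s_i>0$.
- (L3) A uniform string has its value in $U_0$ with probability at least $1/2$.

The *cost* of the ladder is $1+\sum_{i<L}1/s_i$. It is *strict* if each $A_i$ consists of pairwise incomparable values. A family of functions is *easy* if there are polynomials $W$ and $B$ such that the width is at most $W$ and every Pareto value has a ladder of cost at most $B$.

For example, LOTZ has width $n+1$. Order its non-optimal values by coordinate sum, and then its Pareto values by decreasing distance to the target. This gives strict ladders of length at most $2n$ and cost $O(n^2)$. Similar orderings show that OneMinMax, COCZ and PairedCOCZ are easy. The number of values of an easy problem need not be polynomial.

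### 2.2 ONE-BIT PRIOR NOISE AND THE TWO EVALUATION STRATEGIES

An evaluation of $x$ returns $f(z)$, where $z$ is the *evaluated string*. With probability $1-p$, the evaluation is *exact* and $z=x$. Otherwise it is *corrupted*, and $z$ differs from $x$ in one uniformly random bit. Evaluations are independent.

Selection uses the latest returned value of each individual, called its *stored value*. Without reevaluation, an individual is evaluated only at birth. With reevaluation, all parents and offspring are evaluated before each survival step. A population *covers* the front if every Pareto value is the true value of one of its members.

### 2.3 THREE VARIANTS OF NSGA-II

The initial population $P_0$ consists of $\mu$ independent uniform strings, with $\mu$ even. Generation $t$ has $\mu/2$ independent *rounds*. A round draws two parents independently from $P_t$, applies one-point crossover with constant probability $p_c\in[0,1)$, and mutates both children. Then $P_{t+1}$ is selected from the $2\mu$ parents and offspring, denoted by $R_t$. A *block* is the set of individuals with a given stored value.

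**Classic.** Parents are chosen by binary tournaments with replacement, comparing rank, then crowding distance, then a fair coin. Each population to be sorted is first put in uniformly random order. Crowding distances are computed within each non-dominated layer by stable sorts. Survival prefers smaller rank, then larger crowding distance, and breaks the remaining ties uniformly. This is the algorithm of Anonymous (2026), except that parents are listed first there.

**Balanced** (Doerr et al., 2025; see also Fortin & Parizeau, 2013). Only the last tie-break changes. Suppose that $s$ places remain for tied individuals with $r$ distinct stored values. From each value, $\lfloor s/r\rfloor$ of them are chosen uniformly, or all if there are fewer. The remaining places are filled uniformly.

**Demoting.** Parents are drawn uniformly. Each member of $R_t$ receives a fresh uniform key in $[0,1]$. One individual *beats* another if its stored value dominates, or is equal and its key is larger. Layers are formed with this relation in place of dominance, and crowding distance decides in the last admitted layer. Penalizing duplicates and preserving dominated layers are old ideas (Nojima et al., 2005; Deb & Goel, 2001).

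Our main lower bound concerns a larger class. An algorithm with the generation scheme above is *front-first* if it has two properties.

- Parents are drawn from a history-dependent distribution that gives each member of $P_t$ probability at most $2/\mu$.
- Whenever at least $\mu$ members of $R_t$ are non-dominated, all survivors are among them.

The choice among these members is arbitrary and may use the strings, the history and $f$. The classic and balanced variants are front-first, as is the algorithm of Anonymous (2026).

## 3 THEORETICAL RESULTS ON EASY PROBLEMS

Asymptotics are for $n\to\infty$. Hidden constants may depend on $p_c$, on the constants $a$ and $p_0$ below, and on the polynomials involved. The appendices contain the full proofs.

### 3.1 NO REEVALUATION

**Theorem 1** (no reevaluation, upper bound). *Let $f$ be easy with bounds $W$ and $B$, and let $1-p\ge n^{-O(1)}$. Consider the balanced or the demoting NSGA-II without reevaluation, with polynomial population size $\mu\ge2W\ln^2n/(1-p)$. With probability $1-O(1/n)$, it covers the front within*
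$$O\!\left(\frac{nB\log n}{1-p}\right)$$
*generations. If the ladders are strict and have length at most $L$, then $nB$ can be replaced by $B+nL$.*

*Proof sketch.* Every individual is within one bit of its evaluated string, so mutation can repair a wrong value. This observation also underlies the analyses of Antipov & Doerr (2025) and Anonymous (2026). The difficulty is to keep all repaired values at once, because on an arbitrary problem the inflow into a block can depend on which of its members are wrong. We use a potential built from the probabilities that random subsets of a block contain only corrupted individuals. Selection does not increase it in expectation, and the expected effect of one arrival telescopes to at most 1. Hence no large block becomes entirely corrupted, whatever the inflow. Small non-dominated blocks lose no members. See Appendix C. □

On LOTZ at any constant $p<1$, this gives $O(n^2\log n)$ generations with $\mu=\Theta(n\log^2n)$. The condition on $p$ cannot be weakened.

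**Proposition 1.** *There is an easy bi-objective problem on which each of the three variants without reevaluation covers the front within $A$ evaluations with probability at most $A(1-p)+An2^{-n}$.*

*Proof.* Let $|x|$ count the ones of $x$. Put $f(x)=(|x|,n-|x|)$, except that strings with $|x|=n-1$ have the value $(-1,-1)$. Ladders along $|x|$ have cost $O(n^2)$. With probability at least $1-An2^{-n}$, no initial individual stores $(-1,-1)$. Then no individual storing this value ever survives. Every corrupted evaluation of $1^n$ returns it, so covering the front requires an exact evaluation. □

### 3.2 REEVALUATION

We construct a broad region of Pareto optima with a long fragile path attached, in the spirit of long path problems (Horn et al., 1994). Fix an integer $a\ge1$ and put
$$d=4a+5,\qquad \varepsilon=10^{-4},\qquad b=\big\lfloor\sqrt{\varepsilon n/(24d)}\big\rfloor .$$
The first $24db^2$ bits form the *core*, and the others the *padding*. For large $n$, the core has between $\varepsilon n/2$ and $\varepsilon n$ bits. It has two halves, each made of $d$ segments of $12b^2$ bits. The vectors $\mathbf c(x),\mathbf c'(x)\in\mathbb Z^d$ count the ones in the segments of the first and second half.

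Take a Hamiltonian path of the grid $\{0,b,\dots,b^2\}^d$ that starts at the origin. Traverse it in unit steps, obtaining $\xi_0=0,\xi_1,\dots,\xi_\Lambda$, where
$$\Lambda=b\big((b+1)^d-1\big)=\Theta(n^{2a+3}).$$
Put $\gamma_k=8b^2\mathbf 1+2\xi_k$. A string lies on *floor $k\ge1$* if $\mathbf c(x)=\mathbf c'(x)=\gamma_k$. It lies on *floor 0*, the *base*, if all its $2d$ counters are at most $8b^2$. With $u$ the number of ones in the core, define
$$\mathrm{Tower}_a(x)=\begin{cases}(u,-u)&\text{in the base},\\ (n+k,-n)&\text{on floor }k\ge1,\\ (-1,-n-\Lambda-1)&\text{otherwise.}\end{cases}$$
The last value is called *invalid* and is dominated by all others. Higher floors dominate lower positive floors, and both are incomparable with the base. The function is easy (Lemma 4).

**Theorem 2** (reevaluation, lower bound). *Fix an integer $a\ge1$. Consider any front-first algorithm with reevaluation on $\mathrm{Tower}_a$, with any population size and any $p\in[n^{-a},1]$. With probability $1-o(1)$, uniformly in these choices, it needs at least $\exp(n^{1/6})$ evaluations to cover the front.*

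*Proof sketch.* Individuals observed in the base fill the first layer. Above the base, only the highest observed floor can therefore survive. Whenever many offspring reach a floor, some reach the next one. So an advance often leaves a single survivor above the base, however large the population is. One corrupted evaluation then removes it, and the climb starts again. Since both halves encode the position, one-point crossover gives no shortcut. An exponential potential in the current floor makes this precise. See Appendix D. □

Dang et al. (2023) found that NSGA-II is protected by its dominated solutions. Theorem 2 shows that this protection disappears when an unrelated part of the front fills the first layer.

### 3.3 CLASSIC TIE-BREAKING

Define $\mathrm{Terrace}_a$ like $\mathrm{Tower}_a$, with one change. A string on floor $k\ge1$ has the value $(n+k,-n-k)$ if its padding has an even number of ones, and is invalid otherwise. All valid values are now Pareto-optimal. This function is also easy.

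**Theorem 3** (classic tie-breaking, lower bound). *Fix an integer $a\ge1$. Consider the classic NSGA-II of Section 2.3 without reevaluation on $\mathrm{Terrace}_a$, with any population size and any $p\in[n^{-a},1]$. With probability $1-o(1)$, uniformly in these choices, it needs at least $\exp(n^{1/6})$ evaluations to cover the front.*

*Proof sketch.* The base reproduces faster than the other floors and absorbs any additional population. Many upper floors therefore have only a bounded number of members. In each generation, a constant fraction of them are taken over by two corrupted offspring with probability $\Omega(p^2/n^2)$ each. There are so many floors that some are almost always missing. See Appendix E. □

### 3.4 COMPARING EVALUATION STRATEGIES

A variant and strategy *tolerate* a noise level $p=p(n)$ if the following holds for every easy bi-objective family. For some polynomial population size and all large $n$, the front is covered within polynomially many evaluations with probability at least $1/2$.

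**Corollary 1.**

*(i) Without reevaluation, the balanced and the demoting NSGA-II tolerate $p$ if and only if $1-p\ge n^{-O(1)}$.*

*(ii) With reevaluation, the balanced NSGA-II tolerates $p$ if and only if $p=n^{-\omega(1)}$.*

*(iii) With either strategy, the classic NSGA-II tolerates $p$ if and only if $p=n^{-\omega(1)}$.*

*Proof.* Part (i) follows from Theorem 1 and Proposition 1. If $p$ is not $n^{-\omega(1)}$, then $p\ge n^{-a}$ for some $a$ and infinitely many $n$, and Theorems 2 and 3 apply. If $p=n^{-\omega(1)}$, a run of polynomial length is noise-free with probability $1-o(1)$. Noise-free runs are polynomial by the last paragraph of Appendix C. □

For the balanced NSGA-II, the two strategies thus lie at opposite extremes. Reevaluation is safe on all easy problems only when noise essentially never occurs. Not reevaluating is safe unless exact evaluations essentially never occur. The PairedCOCZ example of Anonymous (2026) lies in this last regime.

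## 4 WHEN REEVALUATION WORKS: DEMOTING DUPLICATES

Theorem 2 relies on one observation being able to remove a whole block. The demoting rule prevents this, since an individual is discarded only if many others beat it.

**Theorem 4** (reevaluation, upper bound). *Let $f$ be easy with bounds $W$ and $B$, and let $p\le p_0$ for a constant $p_0<(1-p_c)/(e+1-p_c)$. Consider the demoting NSGA-II with reevaluation and polynomial population size $\mu\ge2W\ln^2n$. With probability $1-O(1/n)$, it covers the front within $O(B\log^2n)$ generations.*

*Proof sketch.* Fix a set $U_i$ of a ladder. If few individuals are observed in $U_i$, all of them survive, and cloning makes its true members multiply. If many are observed there, the best of them survive. Enough of these are exact, because mutation produces any string at a rate comparable to that of noise. In both cases $U_i$ remains populated. See Appendix F. □

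With one objective, the demoting rule is ordinary truncation selection, which is front-first. So Theorem 2 has no single-objective analogue: the second objective is what removes the robustness of a population.

## 5 CONCLUSION

On easy problems under one-bit noise, the balanced NSGA-II has the largest possible worst-case tolerance without reevaluation, in the sense of Corollary 1, and no inverse-polynomial tolerance with it. The failure of reevaluation is shared by all front-first algorithms at all population sizes. Demoting duplicates removes it up to a constant noise level. We leave open the exact tolerance of the demoting rule with reevaluation, the parents-first version of Theorem 3, and noise that changes many bits.

## A PROBABILISTIC TOOLS

Throughout the appendices, $n$ is sufficiently large.

**Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,2]$, and let $0<\delta\le1$.

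- If $\mathbb E X\ge\nu$, then $\mathrm P[X\le(1-\delta)\nu]\le e^{-\delta^2\nu/4}$.
- If $\mathbb EX\le\nu$, then $\mathrm P[X\ge(1+\delta)\nu]\le e^{-\delta^2\nu/6}$.

Both bounds also hold for the sum of a uniform fixed-size subset of given numbers in $[0,2]$ (Hoeffding, 1963). They also hold for the number of bins, among a given set, that receive at least two of independently thrown balls (Dubhashi & Ranjan, 1998).

**Maximal inequality.** Let a non-negative process start at $x_0$ and have conditional expected increments bounded by non-negative constants with sum $A$. Then it ever reaches $x$ with probability at most $(x_0+A)/x$.

**Restarts.** If an event has expected waiting time at most $E$ from every history, then it takes more than $j\lceil2E\rceil$ steps with probability at most $2^{-j}$.

## B AUXILIARY LEMMAS

### B.1 MUTATION, NOISE AND SELECTION

The *mask* of an offspring is the set of positions in which its evaluated string at birth differs from its string before mutation.

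**Lemma 1.**

*(a) Given its string before mutation and a mask of size $j$, an offspring is exact with probability at least $(1-p)/(j+1)$ and corrupted with probability at least $p/n$.*

*(b) Adding a position to a mask reduces its probability by a factor of at most $n$.*

*(c) A mask has more than $j$ positions with probability at most $1/j!$.*

*Proof.* Mutation flips exactly a given $j$-set with probability $q_j=n^{-j}(1-1/n)^{n-j}$. Distinguish whether the noise is absent, inside the mask, or outside it. A given mask of size $j$ then has probability $\kappa_jq_j$, where
$$\kappa_j=1-p+\frac pn\Big(j(n-1)+\frac{n-j}{n-1}\Big).$$
The sequence $\kappa_j$ is non-decreasing, $\kappa_j\le j+1$, and $\kappa_0=1-p+p/(n-1)$. The conditional probability of being exact is $(1-p)/\kappa_j$. This gives (a), and $q_{j+1}=q_j/(n-1)$ gives (b). For (c), mutation must flip at least $j$ bits, which has probability at most $\binom njn^{-j}$. □

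Call the first and last members of a block, in the random order, its *endpoints*. Any other member lies between the endpoints in every stable sort, so it has crowding distance zero. In a tournament, a member that is at least as good as $j$ members, itself included, wins with probability at least $j/\mu^2$.

**Lemma 2.** *Let $m\ge2$ and $\mu\ge(m+2)W$. The balanced and demoting variants have the following properties.*

- *(S1) A non-dominated block of $R_t$ with $S$ members has at least $\min\{S,m\}$ survivors.*
- *(S2) Given the history and their number, the survivors of a block form a uniform subset.*
- *(S3) A member whose stored value is non-dominated in $P_t$ is drawn as a parent with probability at least $1/(2\mu)$.*

*For two objectives and $\mu\ge4W$, the classic variant satisfies (S3), and (S1) with $m=1$.*

*Proof.* The rules use only stored values and fresh randomness that is symmetric within blocks. This gives (S2).

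For the balanced variant, (S1) is clear if the first layer has at most $\mu$ members. Otherwise at most $2W$ of them have positive crowding distance. So at least $mW$ places are shared among at most $W$ values. For (S3), the member has rank 1 and can be strictly worse than at most $2W\le\mu/2$ others.

For the demoting variant, each layer has at most $W$ members. An individual beaten by fewer than $m$ others lies in the first $m$ layers and therefore survives. This gives (S1), and (S3) is immediate.

With two objectives, distinct values in a layer differ in both coordinates. So the first member of each block has positive crowding distance, and in the first layer it survives under the classic rule. The argument for (S3) is unchanged. □

### B.2 THE FLOORS

Put $J=\lceil n^{1/6}\rceil$. An individual is *observed on floor $k$* if its evaluated string lies there.

**Lemma 3.**

*(a) Strings on different floors have Hamming distance at least 4. Hence an individual once observed on floor $k$ neither lies on nor is ever observed on another floor. Flipping one core bit of a string on a positive floor gives a string on no floor.*

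*(b) Suppose both parents were observed on floors at most $k$, and the child's mask has $j\le J$ core positions. Then the child is not observed above floor $k+j$.*

*(c) There is $\eta=\Theta(J^{-4})$ such that, for every string before mutation and all $1\le k<\Lambda$,*
$$\mathrm P[\text{observed on floor }k+1]\ \ge\ \eta\,\mathrm P[\text{observed on floor }k,\text{ mask size}\le J].$$

*Proof.* Two points on the same or consecutive edges of the Hamiltonian path have $\ell_1$-distance equal to their distance along the path. Non-consecutive edges share no vertex and so have distance at least $b$. Therefore
$$\|\gamma_i-\gamma_k\|_1\ge2\min\{|i-k|,b\}.\tag{1}$$
Also $\gamma_k\ge\gamma_0$ coordinatewise. So a vector $\mathbf c\le\gamma_0$ is at least as far from $\gamma_k$ as $\gamma_0$ is.

(a) By (1), strings on different floors differ by at least 2 in each half. Two evaluated strings of one individual differ in at most two bits. On a positive floor, one core flip makes the two counter vectors unequal.

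(b) One half of the core is inherited intact from a single parent, observed on some floor $i\le k$. Suppose the child is observed on floor $k'\ge1$. Comparing this half in the two evaluated strings gives $\|\gamma_{k'}-\gamma_i\|_1\le j+1<2b$. By (1), $k'\le i+\lfloor(j+1)/2\rfloor\le k+j$.

(c) The vectors $\gamma_k$ and $\gamma_{k+1}$ differ by 2 in one coordinate. On floor $k$, every segment has at least $2b^2$ ones and $2b^2$ zeros. Take a mask of size at most $J$ that leads to floor $k$. Add two suitable new positions in the relevant segment of each half. This can be done in at least $\binom{2b^2-J}{2}^2=\Omega(n^4)$ ways, and each resulting mask leads to floor $k+1$. By Lemma 1(b), each has at least $n^{-4}$ times the original probability. Each arises from at most $\binom{J+4}4$ masks. □

A round is *quiet* if no cut separates two core bits, and neither mutation nor noise flips a core bit of either child. This has probability at least $1-5\varepsilon$, independently of the parents. In a quiet round, the two children carry the cores of the two parents.

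A uniform string has all counters below $8b^2$ with probability $1-e^{-\Omega(n)}$. So for $\mu\le e^J$, with probability $1-o(1)$, all initial individuals lie in the base and are observed there.

**Lemma 4.** *Both functions are easy. The front of $\mathrm{Tower}_a$ has $\Theta(n)$ values, and that of $\mathrm{Terrace}_a$ has between $\Lambda$ and $2\Lambda$ values.*

*Proof.* The base has $16db^2+1$ values, which gives the front sizes and the same bounds on the widths. From a base string, one flip can increase or decrease $u$ within the base, unless $u$ is already extreme. So ordering the base values by distance to a target gives a ladder of cost $O(n^2)$.

For a target on a positive floor, take the base values in increasing order of $u$, followed by the floors up to the target. The largest $u$ forces $\mathbf c=\mathbf c'=\gamma_0$. Each further step needs four core flips and possibly one padding flip, each with $\Omega(n)$ choices, so it has constant probability. The cost is $O(n^2+\Lambda)$. Conditions (L1) and (L3) hold by construction. □

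## C PROOF OF THEOREM 1: UPPER BOUND WITHOUT REEVALUATION

Put $m=\lceil\ln^2n/(1-p)\rceil$ and $D=\lceil\ln n/\sqrt{\ln\ln n}\,\rceil$. Then $\mu\ge(m+2)W$, and both $1/D!$ and $\exp(-\ln^2n/(D+1))$ are $n^{-\omega(1)}$.

Let $\tau$ be the first time at which $P_t$ has a block with at least $m$ members, all corrupted. The next lemma uses sampling probabilities of the kind familiar from the Moran model in population genetics.

**Lemma 5.** *For every polynomial $A$, the time $\tau$ occurs within the first $A$ evaluations with probability $n^{-\omega(1)}$.*

*Proof.* *Step 1: exposing the noise.* Add new individuals to their blocks one at a time. For an offspring, first reveal its string before mutation and its evaluated string, and then whether it is corrupted. Stop if its mask has more than $D$ positions. By Lemma 1(c), this ever happens with probability at most $A/D!$.

Otherwise the newcomer is corrupted with conditional probability at most
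$$\beta=1-\frac{1-p}{D+1},$$
by Lemma 1(a). The same bound holds for an initial individual, whose evaluated string is uniform and independent of the noise.

*Step 2: the potential.* Consider a block with $S$ members. For $0\le j\le S$, let $\psi_j$ be $\beta^{-j}$ times the probability that a uniform $j$-subset is entirely corrupted. Thus $\psi_0=1$. Put $\psi_{S+1}=0$, and give the block the potential
$$\sum_{j=1}^S\frac{\psi_j}{j}.$$
Let $\Psi$ be the sum over all blocks. It starts at 0.

*Step 3: selection.* By (S2), the survivors form a uniform subset of some size $S'$. The expectation of $\psi_j$ is unchanged for $j\le S'$, and the other terms disappear. So $\Psi$ does not increase in expectation.

*Step 4: one arrival.* A uniform $j$-subset of the enlarged block contains the newcomer with probability $j/(S+1)$. For $1\le j\le S+1$, the new value $\psi_j'$ therefore satisfies
$$\frac{\mathbb E\psi_j'}j\ \le\ \frac{\psi_j}j+\frac{\psi_{j-1}-\psi_j}{S+1}.$$
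The last terms telescope. The expected increase of $\Psi$ is at most $1/(S+1)\le1$.

*Step 5: conclusion.* At time $\tau$ we have $\Psi\ge\beta^{-m}/m$. By the maximal inequality, this has probability at most
$$Am\beta^m\le Am\exp\!\big(-\ln^2n/(D+1)\big)=n^{-\omega(1)}.\qquad\square$$

*Proof of Theorem 1.* *Step 1: retention.* Suppose that a non-dominated block of $R_t$ has an exact member and that $t+1<\tau$. Then it has an exact member in $P_{t+1}$. Indeed, by (S1) it survives entirely or keeps at least $m$ members.

*Step 2: levels.* Fix a ladder to $v$. The *level* is the largest $i$ such that the population stores a value in $U_i$. By (L3), it is defined initially with probability at least $1-2^{-\mu}$. If $R_t$ stores a value in $U_i$, then by (L1) it stores a non-dominated one, which survives. So the level never decreases.

*Step 3: progress.* At level $i$, choose a member $x$ with a non-dominated stored value in $A_i$, and let $z$ be its evaluated string. Suppose mutation of $x$ hits a set of strings with probability at least $s$. By (S3), one round creates an exact offspring in this set with probability at least $(1-p)(1-p_c)s/(2\mu)$. A generation then does so with probability at least $\rho s$, where $\rho=(1-p)(1-p_c)/8$.

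The strings $x$ and $z$ differ in at most one bit. So mutation of $x$ produces $z$ with probability at least $1/(4n)$. It also hits any set with at least $1/n$ times the probability that mutation of $z$ does.

Hence a level $i<L$ is left after at most $n/(\rho s_i)$ expected generations. At level $L$, an exact individual of value $v$ appears after at most $4n/\rho$ more. The total is $E=O(nB/\rho)$.

*Step 4: strict ladders.* While the level stays $i$, no stored value in $A_i$ is dominated. We first wait at most $4n/\rho$ expected generations for an exact member with a value in $A_i$. By Step 1, such a member remains until the level rises or $\tau$ occurs. The level then rises within $1/(\rho s_i)$ expected generations. So the expected time until $v$ has an exact member or $\tau$ occurs is $E=O((B+nL)/\rho)$.

*Step 5: all values together.* These bounds hold from every history with a defined level. Apply restarts with $j=\lceil\log_2(nW)\rceil$, a union bound over the at most $W$ Pareto values, and Lemma 5. With probability $1-O(1/n)$, every Pareto value obtains an exact member within $O(E\log n)$ generations, and $\tau$ does not occur in this time. By Step 1, all of them are then present simultaneously. □

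Without noise, all individuals are exact and the two strategies coincide. Lemma 5 is then unnecessary, and (S1) is needed only with $m=1$. By Lemma 2, the proof therefore also applies to the noise-free classic variant with two objectives and $\mu\ge2W\ln^2n$.

## D PROOF OF THEOREM 2: LOWER BOUND WITH REEVALUATION

A population smaller than the front cannot cover it. If $\mu>e^J$, initialization alone uses enough evaluations. So assume $\Omega(n)\le\mu\le e^J$. We show that the front is not covered within $H=\lceil e^J\rceil$ generations.

Call $P_t$ *regular* if it has two properties:

- at least $0.9\mu$ members lie in the base;
- every member was last observed in the base or on one common floor $k_t\ge1$.

Put $k_t=0$ if all members were observed in the base. With probability $1-o(1)$, $P_0$ is regular with $k_0=0$, and we condition on this. By Lemma 3(a), a regular population with $k_t<\Lambda$ does not cover the front.

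A generation *fails* if one of the following occurs.

- (F1) Some mask has more than $J$ positions.
- (F2) Fewer than $\mu$ members of $R_t$ are observed in the base.
- (F3) More than $\mu/20$ evaluations flip a core bit.
- (F4) More than $\mu/20$ survivors are observed above the base.

We stop at the first failure, or when $k_t\ge\Lambda-J$.

Without (F2), all survivors are non-dominated. They are therefore observed in the base or on the highest observed floor. A survivor that does not lie in the base is counted in (F3) or (F4). So a generation that does not fail preserves regularity. By Lemma 3(a) and (b), it also gives $k_{t+1}\le k_t+J$.

### D.1 FAILURES ARE RARE

Event (F1) has probability at most $\mu/J!$ per generation.

For (F2), each parent drawn lies in the base with probability at least $0.8$. So a round is quiet and has two base parents with probability at least $0.6$. A parent in the base is observed there with probability at least $1-\varepsilon$. The expected number of base observations is thus at least $1.4\mu$. The count in (F3) has mean at most $2\varepsilon\mu$. By Chernoff bounds, (F2) and (F3) each have probability $e^{-\Omega(n)}$.

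Suppose the first failure, in generation $t$, is (F4) alone. The survivors above the base are observed on one floor $k<\Lambda$. Let $s$ be the generation in which the oldest of them was born. In each of the generations $s,\dots,t$, that individual was non-dominated and, by Lemma 3(a), observed on floor $k$. So no offspring of these generations was observed on floor $k+1$. Meanwhile more than $\mu/20$ offspring were observed on floor $k$ with masks of size at most $J$.

Fix $s$ and $k$, and reveal the offspring from generation $s$ onwards one at a time. Let $N$ count those observed on floor $k$ with masks of size at most $J$. Consider the process $(1+\eta)^N$, set to zero at the first offspring observed on floor $k+1$. By Lemma 3(c), it is a supermartingale. So the event above has probability at most $(1+\eta)^{-\mu/20}=e^{-\Omega(n^{1/3})}$.

Altogether, a failure occurs within $H$ generations with probability at most
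$$H\Big(\frac{\mu}{J!}+e^{-\Omega(n)}+\Lambda e^{-\Omega(n^{1/3})}\Big)=o(1).$$

### D.2 BOTTLENECKS AND COLLAPSE

Fix a regular $P_t$ with $k=k_t<\Lambda-J$. An *advance* occurs if some offspring is observed above floor $k$. It is *narrow* if, for some $i>k$, exactly one offspring is observed on the floors $i,\dots,\Lambda$.

**Lemma 6.** $\mathrm P[\text{narrow advance}]\ge(\eta/8)\,\mathrm P[\text{advance}]$.

*Proof.* Condition on the strings before mutation. The offspring are then independent. Let $\nu_i$ be the expected number observed on floors at least $i$. If $\nu_i\le1/2$, exactly one is observed there with probability at least $\nu_i(1-\nu_i)\ge\nu_i/2$. This settles the case $\nu_{k+1}\le1/2$, because an advance has probability at most $\nu_{k+1}$.

Otherwise let $i>k$ be largest with $\nu_i>1/2$. By Lemma 3(b), masks of size at most $J$ do not lead to floor $\Lambda$. Summing Lemma 3(c) over offspring and floors gives
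$$\tfrac12\ \ge\ \nu_{i+1}\ \ge\ \eta\,(\nu_i-\mu/J!)\ \ge\ \eta/4 .$$
So a narrow advance has probability at least $\eta/8$. □

Call $P_t$ *thin* if at most one member was observed above the base. Put $\sigma=p\varepsilon/16$.

**Lemma 7.** *If $P_t$ is thin, then with probability at least $\sigma$ the generation fails or $k_{t+1}\le J$.*

*Proof.* This is certain if $k=0$. Otherwise let $x$ be the member observed on floor $k$. It is never drawn as a parent with probability at least $(1-2/\mu)^\mu\ge1/8$.

Independently, its new value is invalid with probability at least $p\varepsilon/2$. If $x$ lies on floor $k$, it suffices that noise flips a core bit. Otherwise $x$ lies on no floor, and it suffices that noise spares the core.

On both events, Lemma 3 shows that nothing is observed above floor $J$, unless (F1) occurs. □

### D.3 THE POTENTIAL

Put $\lambda=\sigma\eta/(16J)$, and define
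$$\Phi_t=e^{\lambda k_t}\Big(1-\frac\sigma2\,\mathbf 1\{P_t\text{ is thin}\}\Big).$$
Set $\Phi$ to zero after a failure, and freeze it when the process stops.

Suppose $P_t$ is not thin, and let $\alpha$ be the probability of an advance. Without an advance, $\Phi_{t+1}\le e^{\lambda k}$. A narrow advance leads to a thin population or a failure. By Lemma 6,
$$\mathbb E\Phi_{t+1}\le e^{\lambda k}\Big(1-\alpha+\alpha e^{\lambda J}\big(1-\tfrac{\sigma\eta}{16}\big)\Big)\le\Phi_t .$$

Suppose $P_t$ is thin. We have $(1-\sigma)e^{\lambda J}\le(1-\sigma/2)^2e^{\sigma/2}\le1-\sigma/2$. By Lemma 7,
$$\mathbb E\Phi_{t+1}\le(1-\sigma)e^{\lambda(k+J)}+e^{\lambda J}\le\Phi_t+2 .$$

By the maximal inequality, the probability of reaching $k_t\ge\Lambda-J$ within $H$ generations and without failure is at most $2(1+2H)e^{-\lambda(\Lambda-J)}$. This is $o(1)$, because $\lambda\Lambda=\Omega(p\Lambda/J^5)=\Omega(n^2)$. Together with Section D.1, this proves Theorem 2. □

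## E PROOF OF THEOREM 3: LOWER BOUND FOR CLASSIC TIE-BREAKING

As before, assume $\Lambda\le\mu\le e^J$ and that all initial individuals lie in the base and are observed there. Put $H=\lceil e^J\rceil$. A statement holds *almost always* if it fails with conditional probability $e^{-\Omega(\Lambda)}$ in one generation. Each such statement below follows from a Chernoff bound.

By induction, all members of $P_t$ store valid values. The first layer of $R_t$ consists of its members with valid stored values. At most $4\Lambda$ of them have positive crowding distance.

Mutation flips an even number of the $\ell\ge(1-\varepsilon)n$ padding bits with probability $\frac12(1+(1-2/n)^\ell)$. So the evaluated padding of a child is even with probability in $[0.43,0.57]$, whatever crossover, noise and core mutation do.

### E.1 THE UPPER FLOORS ARE SPARSELY POPULATED

The next lemma balances inflow against random removal, as Doerr & Qu (2023) do for the ends of a Pareto front.

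**Lemma 8.** *With probability $1-o(1)$, each $R_t$ with $t\le H$ has at most $2\cdot10^4\Lambda$ members that store the value of a floor $k\ge\Lambda/2$.*

*Proof.* This is trivial for $\mu\le10^4\Lambda$, so let $\mu$ be larger. Give the weight $w=\min\{1,2^{k-\Lambda/2}\}$ to an individual storing the value of floor $k\ge1$, and weight 0 to all others. Let $\Theta_t$ be the total weight of $P_t$, and let $Y_t$ count its members that do not lie in the base. We show that
$$Y_t\le\mu/20,\qquad\Theta_t\le100\Lambda\tag{2}$$
is almost always preserved. Initially both quantities are zero.

*Step 1: parents.* A member of crowding distance zero is drawn at most once in expectation per generation, and any other member at most twice. So the parents drawn have expected total weight at most $104\Lambda$. In expectation, at most $Y_t+4\Lambda\le0.0504\mu$ of them do not lie in the base.

*Step 2: the first layer.* Quiet rounds give at least $0.94\mu$ expected offspring observed in the base. So the first layer almost always has at least $1.9\mu$ members. Its members of crowding distance zero then survive as a uniform subset, each with probability at most $1/1.9$.

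*Step 3: the bound on $Y$.* In a quiet round, a child outside the base is valid only if its evaluated padding is even. So the expected number of valid offspring outside the base is at most
$$0.57\cdot0.0504\mu+5\varepsilon\mu<0.0295\mu.$$
Almost always, the first layer has at most $0.08\mu$ members outside the base. Of these, at most $4\Lambda+0.08\mu/1.9<0.043\mu$ survive in expectation. Hence $Y_{t+1}\le\mu/20$ almost always.

*Step 4: the bound on $\Theta$.* Consider a round with parent weights $w$ and $w'$. By Lemma 3(a) and parity, quiet rounds contribute expected offspring weight at most $0.57(w+w')$.

Let $j$ count all core flips by mutation and noise in the round. Then $\mathbb E2^j\le e^{4\varepsilon}$, and $j=0$ in a quiet round. So $\mathbb E[2^j;\text{ not quiet}]\le10\varepsilon$. By Lemma 3(b), a child with mask size at most $J$ has weight at most $2^j(w+w'+2^{-\Lambda/2})$.

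The expected total weight of the offspring is therefore at most
$$(0.57+20\varepsilon)\,104\Lambda+\mu\big(2^{-\Lambda/2}+1/J!\big)\le60\Lambda.$$
Almost always, $R_t$ has weight at most $162\Lambda$. The survivors then have expected weight at most $4\Lambda+162\Lambda/1.9<90\Lambda$. Hence $\Theta_{t+1}\le100\Lambda$ almost always.

A union bound over the generations proves (2) and the bound $162\Lambda$ on the weight of $R_t$. Members storing a floor $k\ge\Lambda/2$ have weight 1, so the lemma follows. □

### E.2 SOME FLOOR IS MISSING

Fix $t<H$ and $P_t$.

*Step 1: offspring stay on their floor.* There is a constant $c_0>0$ such that, whatever the parents are, the first child is valid and observed on the same floor as the first parent with probability at least $c_0$.

To see this, require that the cut avoids the core, that noise spares the core, and that the evaluated padding is even. If the parent lies on its observed floor, require that mutation flips no core bit. Otherwise one counter is off by one, and mutation must flip exactly one core bit, among $\Omega(n)$ suitable ones. All requirements hold together with constant probability.

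In particular, at least $c_0\mu/4$ offspring are valid almost always. At least that many members of the first layer are then discarded.

*Step 2: many small blocks are renewed.* All but at most $\Lambda/8$ members of $P_t$ win a tournament with probability at least $1/(64\mu)$. If $\mu\ge8\Lambda$, every member is at least as good as the $\mu/2$ or more members of crowding distance zero. If $\mu<8\Lambda$, all but the worst $\lfloor\Lambda/8\rfloor$ members are at least as good as $\Lambda/8>\mu/64$ members.

Call a floor $k\ge\Lambda/2$ *renewed* if its block in $R_t$ contains no parent or at least two offspring. Consider only the first children, which are $\mu/2$ independent balls. At least $3\Lambda/8$ of these floors either have no parent or receive each ball with probability at least $c_0/(64\mu)$. So $\Omega(\Lambda)$ floors are almost always renewed. If the bound of Lemma 8 holds for $R_t$, then $\Omega(\Lambda)$ renewed floors have blocks of size at most a constant $C$.

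*Step 3: losing a floor.* Condition on all strings before mutation and all evaluated strings of the offspring. This fixes the blocks. Implement the last tie-break by independent uniform keys in $[0,1]$, with small keys discarded first.

Call a renewed block of size at most $C$ *spoiled* if it is empty, or if its endpoints are corrupted offspring and all its keys are below $c_0/16$. By Lemma 1(a), this has probability at least
$$C^{-2}(p/n)^2(c_0/16)^C.$$
These events are independent for different blocks. So no block is spoiled with probability at most $\exp(-\Omega(\Lambda p^2/n^2))=e^{-\Omega(n)}$.

Almost always, at most $c_0\mu/4$ members of $R_t$ have keys below $c_0/16$. By Step 1, all such members of crowding distance zero are then discarded. So only corrupted individuals survive from a spoiled block.

A string whose true value is that of a positive floor stores this value if it is exact, and the invalid value otherwise. Hence no survivor truly has the value of a spoiled block.

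Thus $P_{t+1}$ covers the front while $R_t$ satisfies the bound of Lemma 8 with probability $e^{-\Omega(n)}$. A union bound over $t<H$ proves Theorem 3. □

## F PROOF OF THEOREM 4: UPPER BOUND FOR DEMOTING DUPLICATES

Let $D$ be as in Appendix C, and put
$$m=\lceil\ln^2n\rceil,\qquad K=\frac{D+1}{1-p_0}+\frac4{(1-p_0)(1-p_c)},\qquad m_0=\Big\lfloor\frac m{8K}\Big\rfloor=\omega(\log n).$$
Fix a set $U=U_i$ of a ladder. Let $X_t$ count the members of $P_t$ with true value in $U$. Let $Z_t$ count the members of $R_t$ with true value in $U$ whose evaluation in generation $t$ is exact.

**Lemma 9.** *From every history, $X_{t+1}\ge\min\{Z_t,m_0\}$ with probability $1-n^{-\omega(1)}$.*

*Proof.* *Step 1: a protected set.* Order $U\times[0,1]$ lexicographically. An individual *falls into* a subset if its pair of stored value and key belongs to that subset.

If at most $m/2$ members of $R_t$ fall into $U\times[0,1]$ in expectation, let $S$ be this whole set. Otherwise let $S$ be an upper segment into which exactly $m/2$ members fall in expectation. Such a segment exists because the keys are continuous.

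Parents and rounds contribute independently. So, with probability $1-e^{-\Omega(m)}$, at most $m$ members fall into $S$. By (L1), anyone who beats one of them also falls into $S$. All of them therefore lie in the first $m$ layers and survive. In the first case, this gives $X_{t+1}\ge Z_t$.

*Step 2: enough members are exact.* In the second case, let $\nu$ be the expected number of exact offspring falling into $S$. By Lemma 1(a) and (c), all offspring together contribute at most $(D+1)\nu/(1-p)+\mu/D!$ to the expectation $m/2$.

A parent $x$ is evaluated as a string $z$ with at most 4 times the probability that mutation turns $x$ into $z$. In expectation, $x$ has $1-p_c$ offspring created without crossover. So the parents contribute at most $4\nu/((1-p)(1-p_c))$.

Hence $m/2\le K\nu+1$, and $\nu\ge m/(4K)$. With probability $1-e^{-\Omega(m/K)}$, at least $m_0$ exact offspring fall into $S$. They survive and have true values in $U$. □

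*Proof of Theorem 4.* *Step 1: growth.* Count exact parents and their exact unchanged copies. By the assumption on $p_0$, there is a constant $\delta>0$ with
$$\mathbb E Z_t\ \ge\ (1-p)\big(1+(1-p_c)(1-1/n)^n\big)X_t\ \ge\ (1+2\delta)X_t .$$
By a Chernoff bound, $\mathrm P[Z_t<(1+\delta)X_t]\le e^{-c_1X_t}$ for a constant $c_1>0$.

Call $U$ *established* if $X_t\ge m_0$. An *exception* occurs if the inequality of Lemma 9 fails, or if an established set ceases to be established. There are polynomially many sets $U$. So an exception occurs within polynomially many generations with probability $n^{-\omega(1)}$.

Start from $X_t\ge1$. Within $O(\log m_0)$ generations, $U$ is established or an exception occurs, with probability at least
$$\prod_{j\ge0}\big(1-e^{-c_1(1+\delta)^j}\big)=\Omega(1).$$

*Step 2: climbing a ladder.* By (L3), $U_0$ is established initially with probability $1-e^{-\Omega(\mu)}$. Suppose $U_i$ is established and $i<L$, and take a member with true value in $U_i$. Mutation takes it into $U_{i+1}$ with probability at least $\min\{s_i,1/4\}$. So each generation creates an exact offspring in $U_{i+1}$ with probability $\Omega(s_i)$.

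By Lemma 9 and Step 1, $U_{i+1}$ is established, or an exception occurs, after $O(1/s_i+\log m_0)$ expected generations. Summing over the ladder gives $O(B\log\log n)$.

*Step 3: all ladders.* Apply restarts with $j=\lceil\log_2(nW)\rceil$ and a union bound over the Pareto values. With probability $1-O(1/n)$, the final set of every ladder is established within $O(B\log^2n)$ generations, and no exception occurs. The population then covers the front. □
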